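\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Con}{\mathtt{Con}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Lowball}{\textsc{Lowball}\xspace}

\title{A Short Analysis of Dynamic Wakeup under Costly Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dynamic wakeup asks packets that an adversary activates over time to
produce one slot in which exactly one of them transmits on a shared
channel. The packets cannot detect collisions and do not know their
number $n$. They do know the cost $\Cost$ charged for each collision.

Biswas and Young gave an algorithm for this problem, \Lowball, with a
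parameter $0<\epsilon\le1/2$ and a sufficiently large chunk-size
constant. They proved the following against an adaptive adversary, for
a constant $K$ depending on $\epsilon$. If
$\Cost\ge K\lg^{1/\epsilon}n$, the latency and collision cost have
expectations $O(\Cost^{1/2+\epsilon}\ln\Cost)$ and $O(\sqrt{\Cost})$.
Otherwise, each has expectation $O(n\log^{\Theta(1/\epsilon)}n)$.

We give a short, self-contained proof of this theorem for the same
algorithm. One averaging argument replaces the analysis of how the
phases of different packets overlap, and one tail bound on the largest
contention replaces the division into low, good, and high contention.
For $\Cost\ge K\lg^{1/\epsilon}n$, the proof also sharpens the expected
collision cost to $O(\sqrt{\Cost}/\ln\Cost)$.
\end{abstract}

\section{Introduction}

Devices that share a channel can be heard only one at a time. The
\defn{wakeup problem} is to get some device heard, without a
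coordinator, as early as possible. In its \defn{dynamic} version, the
devices join at different times and have no common clock.

Biswas and Young~\cite{BY26} study dynamic wakeup when every collision
carries a cost $\Cost$. Sending often then risks expensive collisions,
while sending rarely wastes time. Their algorithm, \Lowball, repeatedly
raises and lowers each packet's sending probability by factors of two.
Their main theorem bounds both the time and the collision cost, and is
derived through fifteen lemmas. We prove it with six short ones, using
only elementary probability.
\medskip

\noindent{\bf Where the Difficulty Lies.}
A slot is likely to succeed when the sending probabilities sum to a
small constant. Packets activated together change this sum in step, so
it passes through the desired range. With staggered activations, some
packets raise their probabilities while others lower theirs, and they
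do so in different slots. The original proof therefore searches for a
long interval in which every packet is backing off. We observe that it
suffices to find single slots, provided they are selected by a suitable
weight, and such slots exist by averaging.

\subsection{Model and Notation}\label{sec:model}

We work in the model of~\cite{BY26}. There are $n\ge2$ anonymous
packets. They do not know $n$, and each counts time from its own
activation.
\medskip

\noindent{\bf Communication.}
Time proceeds in \defn{slots}. A slot is a \defn{success} if exactly one
active packet transmits in it, and a \defn{collision} if at least two
do. A collision is indistinguishable from silence. The first success
ends the execution.
\medskip

\noindent{\bf Adversarial Activations.}
At the start of each slot, an \defn{adaptive} adversary may activate any
inactive packets. It sees everything that happened in earlier slots, but
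not the packets' random choices for the current or later slots. At least
one packet is activated, and slot $1$ is the slot of the first
activation. The \defn{history} at slot $t$ consists of the execution
before slot $t$ and the activations in slot $t$.
\medskip

\noindent{\bf Metrics.}
The \defn{latency} $L$ is the index of the first successful slot, or
$\infty$ if there is none. Slot $t$ is \defn{reached} if $t\le L$. If
the execution has $N$ collisions, its \defn{collision cost} is
$\Cost N$, where $\Cost\ge2$ is fixed in advance and known to the
packets. We do not need the assumption of~\cite{BY26} that $\Cost$ is
polynomially bounded in $n$.
\medskip

\noindent{\bf Notation.}
We write $\lg=\log_2$ and $x^+=\max\{x,0\}$, and $\ind[E]$ is the
indicator of an event $E$. Hidden constants may depend on the
algorithm's parameters $\epsilon$ and $d$, and on nothing else.

\subsection{Our Results}

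\noindent{\bf Upper Bound.}
We prove the following for \Lowball, which is specified in
Section~\ref{sec:algorithm}.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$ and $d\ge24$ be constants, and let
$K=3^{1/\epsilon}$. For all $n\ge2$ and $\Cost\ge2$ and every adaptive
adversary, \Lowball succeeds with probability $1$, and:
\begin{enumerate}[leftmargin=15pt]
\item If $\Cost\ge K\lg^{1/\epsilon}n$, then
$\Ex[L]=O(\Cost^{1/2+\epsilon}\ln\Cost)$ and
$\Ex[\Cost N]=O(\sqrt{\Cost}/\ln\Cost)$.
\item If $\Cost<K\lg^{1/\epsilon}n$, then
$\Ex[L]=O(n\lg^{3+1/(2\epsilon)}n)$ and
$\Ex[\Cost N]=O(n\lg^{3+3/(2\epsilon)}n)$.
\end{enumerate}
\end{theorem}

This implies Theorem~1 of~\cite{BY26}, which has $O(\sqrt{\Cost})$ for
the collision cost in the first case and
$O(n\log^{\Theta(1/\epsilon)}n)$ for both bounds in the second.
\medskip

\noindent{\bf Lower Bound.}
Biswas and Young also prove an $\Omega(\sqrt{\Cost})$ lower bound on the
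larger of the two expectations, for algorithms whose packets send
independently with probabilities determined by $\Cost$ and their age.
Section~\ref{sec:lower} recalls it for comparison. The proof of
Theorem~\ref{thm:main} does not use it.

\section{Related Work}

G\k{a}sieniec, Pelc, and Peleg~\cite{GPP01} study wakeup with both
global and local clocks. For anonymous packets with local clocks and
unknown $n$, Jurdzi\'nski and Stachowiak~\cite{JS05} obtain latency
$O(n/\log n)$ with constant error probability. Neither work charges for
collisions. Collision costs are treated for static contention resolution
by Biswas, Chakraborty, and Young~\cite{BCY24}, and for static wakeup by
Biswas and Young~\cite{BY25}.

Following the sum of the sending probabilities until it enters a
favorable range is a standard method, used already in~\cite{JS05}.
Single-slot estimates like our Lemma~\ref{lem:slot} are also standard;
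see Bender et al.~\cite{BFGY16}. De Marco, Kowalski, and
Stachowiak~\cite[Theorem~6.2]{DKS22} average this sum over time to find
slots where it is small, in their analysis of the
\textsc{DecreaseSlowly} protocol. Bender et al.~\cite{BKKP20} similarly
bound the number of slots that each competing packet can spoil. Our
Lemma~\ref{lem:fall} applies such averaging to a modified sum.
\medskip

\noindent{\bf The Original Analysis.}
The closest work is~\cite{BY26}, which contains the only earlier proof
of its theorem that we know of. We keep four of its ideas: conditioning
successively on favorable slots (its Lemma~2), summing over phases of
doubling length (Lemma~10), looking one chunk back from the first
crossing of a threshold (Lemmas~11 and~14), and charging collisions to
the success (Lemma~13). We prove everything that we use. What is new is
the weight argument of Lemma~\ref{lem:fall} and the reduction of the
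collision count to the largest contention in Lemma~\ref{lem:collisions}.

\section{Algorithm Specification}\label{sec:algorithm}

\Lowball~\cite{BY26} uses the quantities:
$$
w_0=2^{\Cost^\epsilon},\qquad
m=\lceil d\sqrt{\Cost}\ln\Cost\rceil,\qquad
\ell=\lfloor\lg w_0\rfloor+1.
$$
From its activation onward, a packet groups its slots into
\defn{chunks} of length $m$. Each chunk has a sending probability, with
which the packet transmits independently in each of the chunk's slots.
The packet runs \defn{iterations} $k=0,1,2,\ldots$, each made of the
following two phases.
\smallskip

\noindent\underline{\it Growing phase $G_k$.}
There are $\ell$ chunks, with probabilities
$1/w_0,\,2/w_0,\,\ldots,\,2^{\ell-1}/w_0$. The last of these lies in
$(1/2,1]$.
\smallskip

\noindent\underline{\it Shrinking phase $S_k$.}
There are $2^k$ chunks, with probabilities
$1,\,1/2,\,1/4,\,\ldots,\,2^{-(2^k-1)}$.
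\medskip

\noindent{\bf Contention.}
The \defn{contention} $\Con(t)$ of a reached slot $t$ is the sum of the
active packets' sending probabilities in that slot. It is determined by
the history at $t$. The \defn{peak} of an execution is
$M=\sup_{t\le L}\Con(t)$.

\begin{definition}
For $0<\theta\le1/2$, a reached slot $t$ is \defn{$\theta$-good} if
$\theta/4<\Con(t)\le\theta$.
\end{definition}

\subsection{Context and Overview}

An execution is unlikely to survive many good slots. It meets them both
when contention rises and when contention falls.
\medskip

\noindent{\bf Rising Contention.}
If $n/w_0$ is small, contention can at most roughly double in $m$ slots.
To exceed $\theta$, it must first spend $m$ slots being $\theta$-good.
This gives an exponential tail bound on the peak
(Lemma~\ref{lem:rise}). Apart from rare executions, the peak also bounds
the expected number of collisions, so integrating the tail bound gives
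the collision cost (Lemma~\ref{lem:collisions}). There is no need to
single out contention of order $1/\sqrt{\Cost}$.
\medskip

\noindent{\bf Falling Contention.}
For arbitrary $n$, we need good slots in every late shrinking phase.
Lemmas~5--9 of~\cite{BY26} count the growing phases that meet an
interval, extract a long maximal window that avoids them, bound the
contention at its left end, and follow its decay across unaligned
chunks. We instead give each growing packet weight $1$ and look at every
$m$-th slot. The first such slot of total weight at most $1/2$ is good
(Lemma~\ref{lem:fall}).

\section{Upper-Bound Analysis}

Since $d\ge24$ and $\Cost\ge2$, we have $m\ge24$, and so:
$$
q:=e^{-m/16}\le1/4.
$$
The lemmas below hold for any integer $m\ge24$ and any $w_0\ge1$. The
value of $\Cost$ enters only in the final substitution.

\subsection{Preliminaries and Helper Lemmas}

\begin{lemma}\label{lem:slot}
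Condition on a history at a reached slot $t$ with
$\lambda=\Con(t)\le1/2$. The probabilities of a success and of a
collision in slot $t$ satisfy $P_{\mathrm{suc}}\ge\lambda/2$ and
$P_{\mathrm{col}}\le\lambda P_{\mathrm{suc}}$.
\end{lemma}

\begin{proof}
Let $p_u$ be the sending probability of packet $u$. Independence and the
union bound give:
$$
P_{\mathrm{suc}}=\sum_u p_u\prod_{v\ne u}(1-p_v)
\ge\lambda(1-\lambda)\ge\frac{\lambda}{2},
\qquad
P_{\mathrm{col}}\le\sum_{u<v}p_up_v\le\frac{\lambda^2}{2}.
$$
Together these imply $P_{\mathrm{col}}\le\lambda P_{\mathrm{suc}}$.
\qed
\end{proof}

\begin{lemma}\label{lem:survive}
For $0<\theta\le1/2$ and any integer $r\ge0$, the probability that at
least $r$ slots before slot $L$ are $\theta$-good is at most
$e^{-\theta r/8}$.
\end{lemma}

\begin{proof}
Call this event $E_r$. For $r\ge1$, it occurs exactly when an $r$-th
$\theta$-good slot is reached and is not a success. Reaching that slot
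requires $E_{r-1}$. The history at slot $t$ determines whether $t$ is
that slot, and if it is, Lemma~\ref{lem:slot} gives a conditional
success probability of at least $\theta/8$. Thus
$\Pr(E_r)\le(1-\theta/8)\Pr(E_{r-1})$, and induction gives the claim.
\qed
\end{proof}

\subsection{Latency Analysis}

We begin with rising contention.

\begin{lemma}\label{lem:rise}
If $2n/w_0\le\theta\le1/2$, then $\Pr(M>\theta)\le e^{-\theta m/8}$.
\end{lemma}

\begin{proof}
Regard inactive packets as sending with probability $0$, so that
$\Con(s)=0$ for $s\le0$. A packet's probability changes only when it
begins a chunk. The new value is either $1/w_0$ or at most twice the old
one; this includes the step from $G_k$ to $S_k$, because $G_k$ ends
above $1/2$. A packet's chunks begin $m$ slots apart, so for every
reached slot $t$:
$$
\Con(t)\le2\,\Con(s)+n/w_0\le2\,\Con(s)+\theta/2
\qquad\text{whenever } t-m\le s<t.
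$$
If $M>\theta$, let $t\le L$ be the first slot with $\Con(t)>\theta$.
Each of the $m$ values of $s$ above then has
$\theta/4<\Con(s)\le\theta$, and in particular $s\ge1$. So at least $m$
slots before $L$ are $\theta$-good, and Lemma~\ref{lem:survive} applies.
\qed
\end{proof}

For falling contention, fix a packet activated in slot $1$ and call it
the \defn{first packet}. Let $I_k$ be the interval of $m2^k$ slots
scheduled for its phase $S_k$. Let $k^*$ be the least integer $k\ge0$
with:
\begin{equation}\label{eq:late}
2^k\ge2n(\ell+2)(k+1).
\end{equation}
Since $2^k/(k+1)$ is nondecreasing, \eqref{eq:late} holds for all
$k\ge k^*$. With $x=2n(\ell+2)$, it holds at
$k=\lceil\lg(4x\lg x)\rceil$, and therefore:
\begin{equation}\label{eq:T}
T:=3m2^{k^*}=O\big(nm\ell\lg(n\ell)\big).
\end{equation}

\begin{lemma}\label{lem:fall}
Let $k\ge k^*$. In every execution that reaches the end of $I_k$, at
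least $m$ slots of $I_k$ are $\frac12$-good.
\end{lemma}

\begin{proof}
Define the \defn{weight} of an active packet to be $1$ during a growing
phase, and its sending probability during a shrinking phase. Let $W(t)$
be the total weight in slot $t$. Fix a residue class modulo $m$, and let
$J$ consist of the $2^k$ slots of $I_k$ in this class. It suffices to
find one $\frac12$-good slot in $J$.

Each chunk of each packet contains at most one slot of $J$. Hence one
iteration of one packet contributes at most
$\ell+(1+\frac12+\frac14+\cdots)=\ell+2$ to $\sum_{t\in J}W(t)$. No
packet is older than the first, so only iterations $0,\ldots,k$
contribute. By~\eqref{eq:late}:
$$
\sum_{t\in J}W(t)\le n(k+1)(\ell+2)\le|J|/2.
$$
So some $t\in J$ has $W(t)\le1/2$. Take the earliest such $t$.

No packet has weight $1$ in slot $t$, so every active packet is in a
shrinking phase and past that phase's first chunk. Thus $\Con(t)=W(t)$.
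Moreover, in slot $t-m$ the same packets were active, in the same
phases, with twice the weight. For the first packet, this means that
$t-m\in J$. The choice of $t$ now gives $2W(t)=W(t-m)>1/2$, and so
$1/4<\Con(t)\le1/2$.
\qed
\end{proof}

Let $Z=L$ if $M>1/2$, and $Z=0$ otherwise. This variable accounts for
the executions with a high peak, both here and in the collision
analysis.

\begin{lemma}\label{lem:latency}
We always have $\Ex[L]\le2T$. If $w_0\ge4n$, then also $\Ex[Z]\le3qT$
and $\Ex[L]\le m\ell+3qT$.
\end{lemma}

\begin{proof}
For $k\ge k^*$, the interval $I_k$ ends in slot
$(k+1)m\ell+(2^{k+1}-1)m$, which is at most $3m2^k$ by~\eqref{eq:late}.
So for $j\ge0$, if $L>2^jT$, then $I_{k^*},\ldots,I_{k^*+j}$ all end
before slot $L$. By Lemma~\ref{lem:fall}, they contain $(j+1)m$ slots
that are $\frac12$-good. Lemma~\ref{lem:survive} gives
$\Pr(L>2^jT)\le q^{j+1}$. Splitting the slots after $T$ into the
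intervals $(2^jT,2^{j+1}T]$ and using $q\le1/4$, we get:
$$
\Ex[(L-T)^+]\le\sum_{j\ge0}2^jT\,q^{j+1}\le2qT.
$$
In particular, $\Ex[L]\le T+2qT\le2T$.

If $w_0\ge4n$, then Lemma~\ref{lem:rise} gives $\Pr(M>1/2)\le q$, and
so:
$$
\Ex[Z]\le T\Pr(M>1/2)+\Ex[(L-T)^+]\le3qT.
$$
Finally, the first packet sends with probability above $1/2$ in slot
$m\ell$, so $L\ge m\ell$ forces $M>1/2$. Hence $L\le m\ell+Z$.
\qed
\end{proof}

\subsection{Collision Cost Analysis}

\begin{lemma}\label{lem:collisions}
If $w_0\ge4n$, then $\Ex[N]\le8/m+2n/w_0+3qT$.
\end{lemma}

\begin{proof}
Let $N'$ count the collisions in slots of contention at most $1/2$. If
$M\le1/2$ then $N=N'$, and otherwise $N\le L=Z$. So
$\Ex[N]\le\Ex[N']+3qT$ by Lemma~\ref{lem:latency}.

Given the history at a reached slot $t$ with $\Con(t)\le1/2$,
Lemma~\ref{lem:slot} bounds the probability of a collision by $\Con(t)$
times the probability that $L=t$. Averaging over histories and summing
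over $t$ gives:
$$
\Ex[N']
\le\sum_{t\ge1}\Ex\Big[\Con(t)\,\ind[L=t,\ \Con(t)\le1/2]\Big]
\le\Ex\big[\min\{M,1/2\}\big],
$$
since $L=t$ holds for at most one $t$. By Lemma~\ref{lem:rise}:
$$
\Ex\big[\min\{M,1/2\}\big]
=\int_0^{1/2}\Pr(M>\theta)\,\mathrm{d}\theta
\le\frac{2n}{w_0}+\int_0^\infty e^{-\theta m/8}\,\mathrm{d}\theta
=\frac{2n}{w_0}+\frac8m,
$$
which completes the proof.
\qed
\end{proof}

It remains to substitute the values of $m$ and $w_0$.
\medskip

\noindent{\it Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:latency}, $\Ex[L]$ is finite, so a success occurs with
probability $1$.
\smallskip

\noindent{\bf Case 1: $\Cost\ge K\lg^{1/\epsilon}n$.}
Here $\Cost^\epsilon\ge3\lg n$, so $w_0\ge n^3\ge4n$ and:
$$
\Cost\,n/w_0\le\Cost\,w_0^{-2/3}=\Cost\,2^{-2\Cost^\epsilon/3}=O(1).
$$
Since $\epsilon\le1/2$, we have $\lg n\le\sqrt{\Cost}$, and
\eqref{eq:T} gives $\ln(\Cost T)=O(\sqrt{\Cost})$. Therefore:
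$$
\Cost\,qT\le
\exp\Big(O(\sqrt{\Cost})-\tfrac{d}{16}\sqrt{\Cost}\ln\Cost\Big)=O(1).
$$
Lemmas~\ref{lem:latency} and~\ref{lem:collisions} now yield:
$$
\Ex[L]\le m\ell+O(1)=O(\Cost^{1/2+\epsilon}\ln\Cost),
\qquad
\Ex[\Cost N]\le\frac{8\,\Cost}{m}+O(1)=O(\sqrt{\Cost}/\ln\Cost).
$$

\noindent{\bf Case 2: $\Cost<K\lg^{1/\epsilon}n$.}
Here $\ell=O(\lg n)$ and $m=O(\lg^{1+1/(2\epsilon)}n)$. By
Lemma~\ref{lem:latency} and~\eqref{eq:T},
$\Ex[L]\le2T=O(n\lg^{3+1/(2\epsilon)}n)$. Since $N\le L$, we also have
$\Ex[\Cost N]\le\Cost\,\Ex[L]=O(n\lg^{3+3/(2\epsilon)}n)$.
\qed

\section{Lower Bound}\label{sec:lower}

An algorithm is \defn{age-based batch-fair}~\cite{BY26} if each packet
sends in its $t$-th slot independently with a probability $p_t$ that
depends only on $t$ and $\Cost$. The next theorem and its two-packet
argument are due to Biswas and Young. We only replace their use of
Cauchy--Schwarz by the inequality $1+y^2\ge2y$.

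\begin{theorem}[\cite{BY26}]\label{thm:lower}
For any age-based batch-fair algorithm, activating exactly two packets,
both in slot $1$, gives
$\max\{\Ex[L],\Ex[\Cost N]\}\ge\sqrt{\Cost}/2$.
\end{theorem}

\begin{proof}
We may assume $\Ex[L]<\infty$. Then
$1=\sum_t\Pr(L=t)\le\sum_t2p_t\Pr(L\ge t)$, and so:
$$
\Ex[L]+\Ex[\Cost N]=\sum_t(1+\Cost p_t^2)\Pr(L\ge t)
\ge\sqrt{\Cost}\sum_t2p_t\Pr(L\ge t)\ge\sqrt{\Cost}.
$$
The larger of the two terms on the left is at least half their sum.
\qed
\end{proof}

\section{Conclusion and Future Work}

The guarantees of \Lowball follow from two properties of its schedule.
Within $m$ slots, a sending probability at most doubles, up to an
additive $1/w_0$. Also, an iteration has total weight at most
$m(\ell+2)$, however long it lasts. The first property controls the peak
and with it the collisions, and the second controls long executions.

For $\Cost\ge K\lg^{1/\epsilon}n$, the latency bound still exceeds the
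bound of Theorem~\ref{thm:lower} by a factor of order
$\Cost^\epsilon\ln\Cost$. The factor $\Cost^\epsilon$ is the number of
chunks in a growing phase. We leave open whether every algorithm that
covers this range of $n$ must lose a comparable factor.

\end{document}
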